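\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Distributed Compressive Sensing at the Rate-Distortion Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how many bits it costs to have an efficient decoder in distributed compressive sensing. Each source observes one random linear measurement of a $k$-sparse vector in $\RR^n$ and encodes it alone. The receiver wants the vector to accuracy $2^{-R}$. An encoder that sees the vector needs about $H=k\log(n/k)+kR$ bits, while known efficient schemes for such measurements spend on the order of $Rk\log(n/k)$. First, we remove this penalty, including its constant. We give a scheme with $O_\eps(k\log(n/k))$ active sources, rate $(1+\eps)H$, block length $O_\eps((R+\log\log(n/k))^2)$ and polynomial running time. We call it \textit{Staggered Sparse Compression}. One code serves every signal distribution that is invariant under sign changes or under permutations, and rate $O(H)$ serves every distribution. The scheme carries over to multicast networks. Then, we show that the penalty returns at short block lengths, in the low-degree model of computation. For Gaussian measurements and $k=n^{o(1)}$, the decoder of any code that uses fewer than $(2-\eps)Rk\ln n$ bits per block solves a testing problem on which all tests of degree $o(k/R)$ fail. Scalar quantization followed by $\ell_1$ minimization matches the constant $2$.
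\end{abstract}

\section{Introduction}

Compressive sensing \cite{crt,donoho} reduces the number of measurements needed to acquire a sparse signal. A network, however, is charged for bits. Feizi, M\'edard and Effros \cite{fme} considered $n$ correlated sources whose joint vector is a linear image of a $k$-sparse vector. In their Sparse Distributed Compression, about $k\log(n/k)$ sources transmit their readings, and the receiver solves a linear program. At a resolution of $R$ bits, the cost is of order $k\log(n/k)\cdot R$. The information content of the sources is only about $k\log(n/k)+kR$. Slepian-Wolf coding \cite{sw} removes the redundancy, but its generic decoder is an exhaustive search. Reference \cite{fme} presented this as a trade-off between rate and decoding complexity. We ask whether the trade-off is real.

The same gap between a product and a sum runs through the literature on quantized compressive sensing; see the survey \cite{bjks}. Reference \cite{gfr} identified the logarithmic rate penalty and discussed Slepian-Wolf coding of the measurements. Reference \cite{bouf} obtained exponential error decay with periodic scalar quantizers, and left practical reconstruction open. References \cite{bfnpw} and \cite{swy} obtained exponential decay with tractable decoders, by adaptive thresholds and by $\Sigma\Delta$ quantization with further encoding. Their rates are still of product form, and their quantizers pass information between measurements. References \cite{crm} and \cite{gbkd} studied coding of random projections with side information. In all of these problems, as in ours, the matrix is a dense random one. In a sensor network it describes the correlation and cannot be designed. To our knowledge, no polynomial-time scheme with separate encoders was known to come within a constant factor of the sum in this setting.

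First, in Section \ref{sec:ach}, we attain the sum within a factor $1+\eps$ in polynomial time (Theorem \ref{thm:main}). A decoder that refines its estimate scale by scale needs about $\log(n/k)$ bits at the scale where a coordinate first becomes visible, and one bit for each later halving of the error. The sources do not know which scales are expensive, and provisioning all of them gives the product. We let each source mix many snapshots of the signal, each at a different scale, into one message. Only the total cost over the scales then matters.

Then, in Section \ref{sec:conv}, we show that some such use of time is needed in the low-degree model (Theorem \ref{thm:conv}). For a single snapshot and $k=n^{o(1)}$, the plain scheme of \cite{fme} is optimal in that model, with the exact constant, although exhaustive search can work with $O(k\log(n/k)+kR)$ bits. The first theorem is unconditional. The second is a lower bound against a restricted class of tests. It is evidence, and not a proof, of hardness for all efficient algorithms.

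\section{Technical Background and prior work}\label{sec:back}

This section collects the results and ideas that we borrow. Logarithms written $\log$ are in base $2$, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\|z\|_{(k)}$ for the Euclidean norm of the $k$ entries of $z$ of largest magnitude; this is a norm. We put
\[
L=\ln(n/k),\qquad H=k\log(n/k)+kR .
\]

\subsection{Compressive Sensing Background}

Let $\Phi$ be an $n\times n$ matrix whose entries are i.i.d., either $\cN(0,1)$ or uniform on $\{\pm1\}$. Let $\phi_i$ be its rows, and let $\Psi$ consist of its first $m$ rows divided by $\sqrt m$. For a set $F$ of rows, $\Psi_F$ is the corresponding submatrix.

\begin{lem}\label{lem:matrix}
There is an absolute constant $C_0$ with the following property. Let $\delta,f\in(0,1)$ and $\theta=C_0f\ln(e/f)$. If $n\ge 12k$ and $m\ge C(\delta,f)kL$, then with probability tending to one as $m\to\infty$:
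\begin{itemize}
\item[(M1)] $\big|\|\Psi w\|^2-\|w\|^2\big|\le\delta\|w\|^2$ for all $4k$-sparse $w$;
\item[(M2)] $\|\Psi_Fw\|^2\le\theta\|w\|^2$ for all $2k$-sparse $w$ and all $|F|\le fm$.
\end{itemize}
\end{lem}

\begin{proof}
(M1) is the restricted isometry property \cite{bddw}. For (M2), a unit vector $w$ has $\E\exp(\langle\phi_i,w\rangle^2/4)\le\sqrt2$. Hence $\Pr(\|\Psi_Fw\|^2>\theta/4)\le 2^{fm/2}e^{-\theta m/16}$. Take a union bound over at most $(e/f)^{fm}$ sets $F$ and over a $1/2$-net of the unit sphere of each support. The nets have $e^{O(kL)}$ points in total, and we may assume $kL\le fm$. Passing from a net to its sphere at most doubles the norm.
\end{proof}

Property (M2) is a form of the democracy of random measurements \cite{lbdb}. By duality, for $2k$-sparse $r$, for any $e''\in\RR^m$, and for $e'$ supported on at most $fm$ rows,
\begin{equation}\label{eq:dual}
\|(\Psi^\top\Psi-I)r\|_{(2k)}\le\delta\|r\|,\quad
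\|\Psi^\top e''\|_{(2k)}\le\sqrt2\|e''\|,\quad
\|\Psi^\top e'\|_{(2k)}\le\sqrt\theta\|e'\| .
\end{equation}
Our decoder is a relative of iterative hard thresholding \cite{iht}, with the firm threshold of \cite{gb}.

\subsection{Distributed Compression Background}

Wyner-Ziv coding \cite{wz} lets an encoder benefit from a prediction known only to the decoder. Reference \cite{zse} implements it with dithered lattices and binning. Reference \cite{kr} showed that the error of a random spherical quantizer can be coupled to Gaussian noise. Lemma \ref{lem:quant} below combines these ideas. It uses a theorem of Rogers \cite{rogers}: in dimension $d$ there is a lattice $\Lambda$ whose covering ball has volume at most $e^{o(d)}\det\Lambda$.

Shifting blocks against each other, so that every decoding step meets one position of each kind, is the staircase idea of \cite{hu}. We apply it to scales of resolution. Our count of bits is a discrete version of the area under the mean-square error curve in \cite{gsv}.

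\section{Compressive Sensing and Optimal Distributed Source Coding}\label{sec:ach}

We begin with sources joined directly to one receiver. Section \ref{subsec:multi} treats multicast networks.

\subsection{A one-stage tree with sparsely correlated sources}

The following is a real-valued version of the source model of \cite{fme}.

\begin{defn}\label{def:code}
The snapshots $x_1,x_2,\dots$ are independent of $\Phi$ and i.i.d.\ with a law $\pi$ on the vectors of $\RR^n$ that have at most $k$ nonzero entries and norm at most $1$. At time $t$, source $i$ reads $\langle\phi_i,x_t\rangle$. We call $\pi$ \textit{balanced} if it is invariant under all sign changes of the coordinates, or under all permutations of them.

In a code of block length $T$ and rate $B$, each of the sources $1,\dots,m$ maps its own $T$ readings to a nonempty bit string of fixed length. The lengths add up to $TB$. The encoders may use randomness shared with the decoder, but they do not see $\Phi$. The decoder sees the strings and $\Phi$. It \textit{succeeds at resolution $R$} if its outputs satisfy
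\[
\frac1T\sum_{t=1}^T\|\hat x_t-x_t\|^2\le4^{-R}.
\]
\end{defn}

The receiver can then estimate all $n$ sources by $\Phi\hat x_t$. Running times count operations on real numbers. Table \ref{tab} compares three schemes.

\begin{itemize}
\item The first is the scheme of \cite{fme} with uniform scalar quantizers. For Gaussian $\Phi$, large $k$ and $n/k$, and $m=\lceil(2+\eps)kL\rceil$, the error of $\ell_1$ minimization is with high probability $O_\eps(1)$ times the quantizer step \cite{crpw}. The readings are $O(\sqrt{\ln m})$ with high probability. So the rate can be made $(2+o(1))RkL$ when $R\gg\log\log n$.

\item The second uses the one-bit periodic quantizer of \cite{bouf} with step $2^{-R}$. For Gaussian $\Phi$, two vectors give different bits with a probability that is a strictly increasing function of their distance divided by the step \cite[Lemma 3.1]{bouf}. The decoder searches a net of radius $2^{-R-1}$, which has $2^{O(H)}$ points, for the best agreement. By Hoeffding's inequality and a union bound, $O(H)$ sources suffice, if that many are available.

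\item The third is Staggered Sparse Compression, the subject of Theorem \ref{thm:main}.
\end{itemize}

\begin{table}[t]
\centering
\caption{Schemes for Sparsely Correlated Sources}\label{tab}
\begin{tabular}{lccc}
\toprule
\textbf{Scheme}&\textbf{Rate}&\textbf{Block length}&\textbf{Decoder}\\
\midrule
Scalar quantization and $\ell_1$&$(2+o(1))RkL$&$1$&polynomial\\
Periodic quantization&$O(H)$&$1$&exhaustive search\\
Staggered Sparse Compression&$(1+\eps)H$&$O_\eps((R+\ln L)^2)$&polynomial\\
\bottomrule
\end{tabular}
\end{table}

\begin{thm}\label{thm:main}
For every $\eps>0$ there are constants $C_1,C_2$ with the following property. Let $k\ge C_2$, $n\ge C_2k$, $R\ge1$ and $T\ge C_2(R+\ln L)^2$. There is a code of block length $T$, with $m=\lceil C_1kL\rceil$ active sources sending equally many bits, and with rate
\[
B\le(1+\eps)\big(k\log(n/k)+kR\big),
\]
that succeeds at resolution $R$ with probability at least $1-\eps$ for every balanced $\pi$. Neither the encoders nor the decoder depend on $\pi$. Together they take $O_\eps(T^2H+Tmn(R+\ln L))$ operations.

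If the factor $1+\eps$ in the rate is replaced by a suitable absolute constant, the same holds for every $\pi$.
\end{thm}

The rate is optimal to first order as $R$ and $n/k$ grow. This is standard (compare \cite{wv}), and we check it for our success criterion.

\begin{prop}\label{prop:rd}
For some balanced $\pi$, every code that succeeds with probability at least $1/2$ has
$B\ge(1-8\cdot4^{-R})k\log\lfloor n/k\rfloor+kR-5k$, even if a single encoder sees the snapshots.
\end{prop}

\begin{proof}
Form $k$ groups of $\lfloor n/k\rfloor$ coordinates. Independently in each group, put one nonzero entry at a uniform position, with value uniform on $\pm[1/2,1]/\sqrt k$. Fix $\Phi$ and the randomness of the code so that the success probability is at least $1/2$, and condition on success. This at most doubles the uniform density. So the joint entropy of the positions and of the values multiplied by $\sqrt k$ is at least $kT\log\lfloor n/k\rfloor-1$.

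Guess each position as that of the largest entry, in magnitude, of $\hat x_t$ in the group. A wrong guess implies a squared error of at least $1/(8k)$, so at most a fraction $8\cdot4^{-R}$ of the guesses are wrong. By Fano's inequality and the Gaussian entropy bound, the same entropy given the outputs is at most $kT\big(1+8\cdot4^{-R}\log\lfloor n/k\rfloor+\frac12\log(2\pi e4^{-R})\big)$. The difference is at most $TB$.
\end{proof}

The proof of Theorem \ref{thm:main} needs two lemmas. Until the end of that proof, $\eps\le1/10$. The first lemma turns bits into a Gaussian channel. Its cost depends on the decoder's prediction error, and not on the dimension.

\begin{lem}\label{lem:quant}
For every $\eta>0$ there is $P_0=P_0(\eps,\eta)$ such that the following holds for every positive integer multiple $P$ of $P_0$ and every dimension $p$. An encoder with shared randomness maps $y\in\RR^p$ to at most $(1+6\eps)P/(2\ln2)$ bits. From these and any $\hat y\in\RR^p$, a decoder produces $u=y+g+e$. For fixed $y$ and $\hat y$, with $v=y-\hat y$, we have $g\sim\cN(0,I_p)$ and
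\begin{equation}\label{eq:quant}
\|e\|\le\frac{2}{\sqrt\eps}\|v\|\,\one\{\|v\|^2>P\}+\sqrt Z ,
\end{equation}
where $Z\ge0$, $\E Z\le\eta P$ and $\Var Z=O_{\eps,\eta}(P)$. Both maps take $O_{\eps,\eta}(Pp)$ operations.
\end{lem}

\begin{proof}
Let $d$ be a large integer and $P_0=\eps d$. First suppose $P=P_0$. Scale a Rogers lattice $\Lambda\subset\RR^d$ to have covering radius $d\sqrt{1-\eps-2\eps^2}$. Put $b=\lceil(1+5\eps)P_0/(2\ln2)\rceil$. The shared randomness consists of a $d\times p$ standard Gaussian matrix $A$, a dither $\omega$ uniform on a fundamental cell, and a hash function $h:\Lambda\to\{0,1\}^b$. The value $h(\lambda)$ is the first $b$ binary digits of the fractional part of an affine function of the integer coordinates of $\lambda$, whose $d+1$ coefficients are independent and uniform on $[0,1)$. Thus the values of $h$ are uniform and pairwise independent, and the law of $h$ is invariant under lattice translations.

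The encoder sends $h(\lambda)$, where $\lambda$ is the lattice point nearest to $Ay+\omega$. The error $U=\lambda-Ay-\omega$ is independent of $A$, and its norm is at most the covering radius. The decoder lists the lattice points within distance $d$ of $A\hat y+\omega$. If exactly one of them, $\hat\lambda$, has the received hash value, it sets $w=\hat\lambda-A\hat y-\omega$. Otherwise it sets $w=0$. With a fresh $g'\sim\cN(0,I_p)$, it outputs
\[
u=\hat y+\frac{A^\top w}{d}+\sqrt{1-\|w\|^2/d^2}\;g' .
\]

Let $\bar v=v/\|v\|$, or any unit vector if $v=0$. Write $A\hat y+\omega=\lambda_0+\omega'$, with $\lambda_0\in\Lambda$ and $\omega'$ in the fundamental cell. The pair $(\omega',h(\cdot+\lambda_0))$ is independent of $A$, and $w$ is a function of this pair and $A\bar v$. Hence, given $A\bar v$, $w$ and $z=\langle g',\bar v\rangle$, the component of $u-\hat y$ orthogonal to $\bar v$ is standard Gaussian on $\bar v^\perp$. Let $g$ be this component plus $z\bar v$. Then $g\sim\cN(0,I_p)$, and $e=u-y-g$ satisfies
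\begin{equation}\label{eq:e}
\|e\|\le\Big|\frac{\langle A\bar v,w\rangle}{d}-\|v\|\Big|+|z|\le\|A\bar v\|+\|v\|+|z| .
\end{equation}

If $\|v\|^2>P_0$, then $\sqrt d<\|v\|/\sqrt\eps$. So (\ref{eq:quant}) holds with $\sqrt Z=(\|A\bar v\|-\sqrt d)_++|z|$, and $\E Z^2=O(1)$.

If $\|v\|^2\le P_0$, take $Z=\|e\|^2$. By (\ref{eq:e}), $\E Z^2=O(d^2)$. With probability $1-o(1)$ as $d\to\infty$, we have $\|Av\|^2\le(\eps+\eps^2)d^2$ and $2|\langle Av,U\rangle|\le\eps^2d^2$. Then $\|Av+U\|\le d$, so $\lambda$ is on the list. The expected length of the list is the volume of a ball of radius $d$ divided by $\det\Lambda$. This is at most
\[
e^{o(d)}(1-\eps-2\eps^2)^{-d/2}\le e^{(1+4\eps)P_0/2+o(d)}=o(2^b).
\]
So $w=Av+U$ with probability $1-o(1)$, uniformly in $y$, $\hat y$ and $p$. On that event,
\[
\|e\|\le\|v\|\,\big|\|A\bar v\|^2/d-1\big|+|\langle A\bar v,U\rangle|/d+|z| ,
\]
and the right side has second moment $O(1)$. By Cauchy-Schwarz, the complementary event contributes $o(d)$ to $\E Z$. In both cases, $\E Z\le\eta P_0$ once $d$ is large. We fix such a $d$.

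For $P=qP_0$, run $q$ independent copies on $y/\sqrt q$ and $\hat y/\sqrt q$. Add the outputs and divide by $\sqrt q$. By Cauchy-Schwarz, (\ref{eq:quant}) holds with $Z$ equal to the sum of the $q$ independent variables $Z$.
\end{proof}

The second lemma adds up the prediction errors of an ideal decoder over all scales. Put
\[
s_0=0,\qquad s_j=k(1+\eps)^{j-1},\qquad\Delta_j=s_j-s_{j-1}\qquad(j\ge1).
\]
Thus $\Delta_1=k$ and $\Delta_{j+1}=\eps s_j$. Let $W$ be the least integer with $s_W\ge k4^R(R+L)^2$, so that $W=O_\eps(R+\ln L)$. Let $\tau^2=2(1+\eps)L$. Let $\psi$ be the odd continuous function that vanishes on $[0,\tau]$, equals the identity on $[(1+\eps)\tau,\infty)$, and is affine in between. It is $(2/\eps)$-Lipschitz, and we apply it to vectors entry by entry. Put
\[
\ell=1+\eps(1+\eps)W+(1+\eps)(1+2\eps)^2\tau^2 .
\]
Since $\ln(1+\eps)\ge\eps/(1+\eps)$, for $L$ large in terms of $\eps$ we have
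\begin{equation}\label{eq:ell}
\ell\le2(1+O(\eps))(L+R\ln2).
\end{equation}
For $x\sim\pi$, let $\zeta_j$ be standard Gaussian on the support of $x$ and zero elsewhere. Define the ideal estimates and residuals by
\begin{equation}\label{eq:ideal}
\tilde x_0=0,\qquad\tilde x_j=\psi(\sqrt{s_j}\,x+\zeta_j)/\sqrt{s_j},\qquad\tilde r_j=x-\tilde x_j .
\end{equation}

\begin{lem}\label{lem:area}
Let $L$ be large in terms of $\eps$, and let $M=\sum_{j=1}^W\Delta_j\E\,\tilde r_{j-1}\tilde r_{j-1}^\top$. Then
\[
\tr M\le k\ell,\qquad
\sum_{j=1}^W\E\big(\Delta_j\|\tilde r_{j-1}\|^2\big)^2=O_\eps(k^2\ell^2),\qquad
s_W\E\|\tilde r_W\|^2\le3k\ell .
\]
If $\pi$ is balanced, then $\|M\|\le(1/k+1/\ell+2k/n)\,k\ell$.
\end{lem}

\begin{proof}
Let $a\in\RR$ and $z\sim\cN(0,1)$. The number $a-\psi(a+z)$ is a convex combination of $a$ and $-z$, and it equals $-z$ if $|a+z|\ge(1+\eps)\tau$. If $|a|>(1+2\eps)\tau$, this condition fails with probability at most $e^{-\eps^2a^2/8}\le\eps/a^2$. Hence
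\[
\E(a-\psi(a+z))^2\le1+\eps+a^2\,\one\{|a|\le(1+2\eps)\tau\}.
\]
Apply this with $a$ equal to $\sqrt{s_j}$ times a nonzero entry of $x$, multiply by $\Delta_{j+1}/s_j=\eps$, and sum over $1\le j<W$. The terms $a^2$ form a geometric series, so the sum is at most $\ell-1$. Also $\Delta_1\|x\|^2\le k$. Therefore $\tr M\le k\ell$, and each diagonal entry of $M$ is at most $k+\ell$.

Next, $|a-\psi(a+z)|\le|z|+(1+\eps)\tau$ gives $s_j\|\tilde r_j\|^2\le2\|\zeta_j\|^2+3k\tau^2$. This proves the third bound. For $X_j=\Delta_{j+1}\|\tilde r_j\|^2$ and $j\ge1$, it also gives $\E X_j^2\le3k\tau^2\E X_j+O(k^2\tau^2)$. The second bound follows, because $X_0\le k$, $\tau^2\le\ell$ and $W\le\ell/\eps$.

The matrix $M$ inherits the invariance of $\pi$. Under sign changes it is diagonal, so $\|M\|\le k+\ell$. Under permutations, the all-ones vector is an eigenvector. Its eigenvalue is at most $(k/n)\tr M$, since the residuals are $k$-sparse. On its orthogonal complement, $M$ is a scalar, which is at most $\tr M/(n-1)$.
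\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It is enough to reach the rate $(1+O(\eps))H$. We first fix the constants. Put
\[
K=\frac4\eps\Big(1+\sum_{q\ge0}(1+\eps)^{-q/2}\Big),\qquad
f=\frac{3K^2\beta^2}{\eps^2},\qquad\theta=C_0f\ln(e/f).
\]
As $\beta\to0$ we have $\theta=O_\eps(\beta^2\ln(1/\beta))$. So we can fix $\beta>0$ with
\begin{equation}\label{eq:beta}
f<1,\qquad K\beta\le1,\qquad4\theta/\sqrt\eps\le\beta/3 .
\end{equation}
Set $\eta=(\beta/6)^2$ and $\delta=\eps\sqrt\eta/4$. Take $C_1$ from Lemma \ref{lem:matrix} and $P_0$ from Lemma \ref{lem:quant}. The constant $C_2$ is chosen last; in particular $m\le n$. In this proof, $o(1)$ tends to zero as $C_2\to\infty$ with $\eps$ fixed, uniformly in the other parameters.

Let $N=\lceil W/\eps\rceil$ and $G=\lceil T/N\rceil$, so that $N/G=o(1)$. Let $P$ be the least multiple of $P_0$ for which
\[
\Gamma:=mP\ge(1+4\eps)Gk\ell .
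\]
Since $m=O_\eps(k\ell)$ and $G$ is large, $\Gamma\le(1+5\eps)Gk\ell$.

\smallskip
\textit{Encoding.}
\begin{itemize}
\item Divide the snapshots into $N$ batches of size at most $G$. There are rounds $c=1,\dots,N+W-1$. In round $c$, a snapshot $t$ of batch $b$ has \textit{age} $j=c-b+1$, and it is \textit{live} if $1\le j\le W$. Within a round, the index $t$ runs over the live snapshots, and $j$ denotes the age of $t$.
\item In each round, source $i$ encodes the vector $y_i=\big(\sqrt{\Delta_j}\,(\Psi x_t)_i\big)_t$ by Lemma \ref{lem:quant}. Each source and each round uses independent randomness.
\end{itemize}
By (\ref{eq:ell}), the rate is at most
\[
\frac{N+W}{T}\cdot\frac{(1+6\eps)\Gamma}{2\ln2}\le(1+O(\eps))\frac{k\ell}{2\ln2}\le(1+O(\eps))H .
\]

\smallskip
\textit{Decoding.} Start with $a_{t,0}=\hat x_{t,0}=0$. In each round, do the following.
\begin{itemize}
\item Decode the message of source $i$ with the prediction $\hat y_i=\big(\sqrt{\Delta_j}\,(\Psi\hat x_{t,j-1})_i\big)_t$. Regroup the outputs by snapshot, to get vectors $u_{t,j}=\sqrt{\Delta_j}\,\Psi x_t+g_{t,j}+e_{t,j}$ in $\RR^m$.
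\item With $\mathcal H_k$ keeping the $k$ entries of largest magnitude, set
\begin{align*}
a_{t,j}&=a_{t,j-1}+\Delta_j\hat x_{t,j-1}+\sqrt{\Delta_j}\,\Psi^\top\big(u_{t,j}-\sqrt{\Delta_j}\,\Psi\hat x_{t,j-1}\big),\\
\hat x_{t,j}&=\mathcal H_k\big(\psi(a_{t,j}/\sqrt{s_j})\big)/\sqrt{s_j}.
\end{align*}
\end{itemize}
The output is $\hat x_t=\hat x_{t,W}$. The quantizers take $O_\eps(N\Gamma GW)=O_\eps(T^2H)$ operations, and the updates take $O(TWmn)$.

\smallskip
\textit{Coupling with the ideal decoder.} Given $\Phi$, the snapshots and the randomness of earlier rounds, the vectors $y_i$ and $\hat y_i$ are fixed. So Lemma \ref{lem:quant} shows that all entries of all $g_{t,j}$ are i.i.d.\ $\cN(0,1)$, independent of $\Phi$ and of the snapshots.

We drop the index $t$ for a moment, and write $r_j=x-\hat x_j$. The recursion gives $a_j/\sqrt{s_j}=\sqrt{s_j}\,x+\xi_j+\chi_j$, where
\[
\xi_j=\Psi^\top\sum_{l\le j}\sqrt{\frac{\Delta_l}{s_j}}\,g_l,\qquad
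\chi_j=\sum_{l\le j}\sqrt{\frac{\Delta_l}{s_j}}\,b_l,\qquad
b_l=\sqrt{\Delta_l}\,(\Psi^\top\Psi-I)r_{l-1}+\Psi^\top e_l .
\]
Given $\Phi$ and $x$, we have $\xi_j\sim\cN(0,\Psi^\top\Psi)$. Let $S$ be the support of $x$. If (M1) holds, put $\zeta_j=((\Psi^\top\Psi)_{SS})^{-1/2}(\xi_j)_S$. Otherwise let $\zeta_j$ be a fresh standard Gaussian vector on $S$. Define $\tilde x_j$ and $\tilde r_j$ by (\ref{eq:ideal}). Then, in any one round, the residuals $\tilde r_{t,j-1}$ are independent of each other and of $\Phi$, and they have the laws used in Lemma \ref{lem:area}.

Let $p=\psi(a_j/\sqrt{s_j})$, and let $U$ be the union of the supports of $x$ and $\hat x_j$. The vector $\sqrt{s_j}\hat x_j$ is a best $k$-sparse approximation of $p_U$, and $\tilde x_j$ is $k$-sparse. Therefore
\begin{equation}\label{eq:pert}
\sqrt{s_j}\,\|\hat x_j-\tilde x_j\|\le2\|p_U-\sqrt{s_j}\,\tilde x_j\|\le\frac4\eps\big(\|\chi_j\|_{(2k)}+\nu_j\big),
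\end{equation}
where $\nu_j=\|(\xi_j)_S-\zeta_j\|+\|\psi((\xi_j)_{S^c})\|_{(k)}$.

\smallskip
\textit{Good events.} In a given round, let $Z_i$ be the variable of Lemma \ref{lem:quant} for source $i$. Put $v_i=y_i-\hat y_i$ and $\tilde v_i=\big(\sqrt{\Delta_j}\,(\Psi\tilde r_{t,j-1})_i\big)_t$. Consider the events
\begin{align*}
E_1&=\Big\{\sum_iZ_i\le2\eta\Gamma\Big\},&
E_2&=\Big\{\sum_t\nu_{t,j}^2\le\eta\Gamma\Big\},\\
E_3&=\Big\{\sum_t\Delta_j\|\tilde r_{t,j-1}\|^2\le(1+\eps)Gk\ell\Big\},&
E_4&=\Big\{\#\{i:\|\tilde v_i\|>(1-\eps)\sqrt P\}\le\eta m\Big\}.
\end{align*}
We bound their failure probabilities in turn.
\begin{itemize}
\item Given the past, the $Z_i$ are independent. By Chebyshev's inequality, $\Pr(E_1^c)=O_\eps(1/\Gamma)=O_\eps(1/G)$.

\item Fix $\Phi$ satisfying (M1). Then $\|(\xi_j)_S-\zeta_j\|\le\delta\|\zeta_j\|$. Each entry $\xi$ of $\xi_j$ has variance at most $1+\eps/2$. So, for $q\in\{2,4\}$ and large $L$,
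\[
\E\psi(\xi)^q\le O(\tau^4)\,e^{-(1+\eps)L/(1+\eps/2)}\le\delta^2k/n .
\]
Using $\|z\|_{(k)}^4\le k\sum_az_a^4$, we get $\E\nu_j^2\le4\delta^2k$ and $\E\nu_j^4=O(k^2)$. The sum in $E_2$ has at most $GW\le G\ell/\eps$ independent terms. Its mean is at most $\eta\Gamma/4$ and its variance is $O_\eps(\Gamma^2/G)$. So $E_2$ fails with probability $O_\eps(1/G)$.

\item By Lemma \ref{lem:area}, the sum in $E_3$ has mean at most $Gk\ell$ and variance $O_\eps(Gk^2\ell^2)$. So $\Pr(E_3^c)=O_\eps(1/G)$.

\item Let $Y_i=m\|\tilde v_i\|^2=\sum_t\Delta_j\langle\phi_i,\tilde r_{t,j-1}\rangle^2$. In every round, $\E[Y_i|\Phi]\le G\phi_i^\top M\phi_i$. The form $\phi_i^\top M\phi_i$ has mean at most $k\ell$. Since $\pi$ is balanced, its variance is at most $2\|M\|\tr M=o(k^2\ell^2)$. By Chebyshev's and Markov's inequalities, with probability $1-o(1)$ at most $\eta m/2$ sources have $\phi_i^\top M\phi_i>(1+\eps/2)k\ell$. This event does not depend on the round.

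Next, $\E\langle\phi_i,r\rangle^4\le3\|r\|^4$ and Lemma \ref{lem:area} give $\E\Var(Y_i|\Phi)=O_\eps(Gk^2\ell^2)$. So, except with probability $O_\eps(1/G)$, at most $\eta m/2$ sources have $Y_i>\E[Y_i|\Phi]+\eps Gk\ell/2$. Every remaining source has $Y_i\le(1+\eps)Gk\ell\le(1-\eps)^2\Gamma$. This gives $E_4$.
\end{itemize}
There are at most $2N=o(G)$ rounds. Hence, with probability $1-o(1)$, (M1) and (M2) hold and $E_1,\dots,E_4$ hold in every round. We assume this from now on.

\smallskip
\textit{Errors do not accumulate.} For round $c$, put
\[
V_c^2=\sum_t\|b_{t,j}\|_{(2k)}^2,\qquad D_c^2=\sum_ts_j\|\hat x_{t,j}-\tilde x_{t,j}\|^2,
\]
and let both be zero for $c\le0$. We prove by induction that
\begin{equation}\label{eq:ind}
V_c\le\beta\sqrt\Gamma,\qquad D_c\le K\beta\sqrt\Gamma .
\end{equation}
Assume this for all rounds before $c$. Since $r_{t,0}=\tilde r_{t,0}$, and $\Delta_j\le s_{j-1}$ for $j\ge2$, in round $c$ we have
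\[
\sum_t\Delta_j\|r_{t,j-1}-\tilde r_{t,j-1}\|^2\le D_{c-1}^2\le K^2\beta^2\Gamma .
\]
With $E_3$ and (M1), this yields
\[
\sum_t\Delta_j\|r_{t,j-1}\|^2\le4\Gamma,\qquad\sum_i\|v_i-\tilde v_i\|^2\le2K^2\beta^2\Gamma .
\]
Let $F=\{i:\|v_i\|^2>P\}$ be the set of sources whose quantizers are overloaded. A source in $F$ is either counted in $E_4$ or has $\|v_i-\tilde v_i\|>\eps\sqrt P$. Thus $|F|\le\eta m+2K^2\beta^2m/\eps^2\le fm$. By (M2),
\[
\sum_{i\in F}\|v_i\|^2=\sum_t\Delta_j\|\Psi_Fr_{t,j-1}\|^2\le4\theta\Gamma .
\]
By (\ref{eq:quant}) and $E_1$, we can now write $e_{t,j}=e_t'+e_t''$, where each $e_t'$ is supported on $F$ and
\[
\sum_t\|e_t'\|^2\le16\theta\Gamma/\eps,\qquad\sum_t\|e_t''\|^2\le2\eta\Gamma .
\]
The three bounds in (\ref{eq:dual}), followed by (\ref{eq:beta}), give
\[
V_c\le\big(2\delta+2\sqrt\eta+4\theta/\sqrt\eps\big)\sqrt\Gamma\le\beta\sqrt\Gamma .
\]
Finally, $\Delta_l/s_j\le(1+\eps)^{-(j-l)}$. So (\ref{eq:pert}), Minkowski's inequality and $E_2$ give
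\[
D_c\le\frac4\eps\Big(\sum_{q\ge0}(1+\eps)^{-q/2}V_{c-q}+\sqrt{\eta\Gamma}\Big)\le K\beta\sqrt\Gamma .
\]
This proves (\ref{eq:ind}).

\smallskip
\textit{Accuracy.} Apply (\ref{eq:ind}) in the last round of each batch. We get
\[
\frac1T\sum_{t=1}^T\|\hat x_{t,W}-\tilde x_{t,W}\|^2\le\frac{N\Gamma}{Ts_W}=O\Big(\frac{k\ell}{s_W}\Big)=O\Big(\frac{4^{-R}}{R+L}\Big)=o(4^{-R}).
\]
By Lemma \ref{lem:area}, the average of $\|\tilde r_{t,W}\|^2$ has expectation $o(4^{-R})$. By Markov's inequality, the decoder succeeds with probability $1-o(1)$.

\smallskip
\textit{Arbitrary laws.} Balance was used only for $E_4$. Without it, run the construction with $\eps=1/10$, and take the least $P$ with $\Gamma\ge16Gk\ell/\eta$. Then $E_3$ and (M1) give $\sum_i\|\tilde v_i\|^2\le\eta\Gamma/4$, which implies $E_4$. The rest of the proof is unchanged. The rate is $O(H)$, and the error probability still tends to zero as $C_2$ grows.
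\end{proof}

\subsection{A General Multicast Network}\label{subsec:multi}

The encoders use no feedback, so the same messages serve any number of receivers. The next statement puts $(1+\eps)H$ in place of the product rate in the multicast theorem of \cite{fme}.

\begin{thm}\label{thm:multi}
Take the parameters of Theorem \ref{thm:main}, a balanced $\pi$, and an acyclic network of noiseless links. Suppose that, for each receiver and each nonempty set $\cA$ of active sources, the min-cut from $\cA$ to the receiver exceeds $(1+\eps)H|\cA|/m$ bits per snapshot. Then every receiver can decode each block at resolution $R$ with probability at least $1-\eps$, by solving a linear system and then running the decoder of Theorem \ref{thm:main}.
\end{thm}

\begin{proof}
Each active source produces at most $(1+\eps)H/m$ bits per snapshot. The hypothesis is the cut condition under which a linear network code delivers arbitrary messages of these rates to all receivers \cite{ho}. Each receiver therefore obtains the $m$ bit strings, and Theorem \ref{thm:main} applies.
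\end{proof}

By Proposition \ref{prop:rd}, the requirement on the cut from all active sources is optimal to first order. We make no such claim for the other cuts.

\section{Compressive Sensing and Short Block Lengths}\label{sec:conv}

We now ask whether a code with a short block can do as well. In this section $\Phi$ is Gaussian. To lighten the notation, the dimension is $n+1$ and the sparsity is $k+1$.

The hard signal has one large entry, and $k$ small ones at a scale $\sigma\in(0,1)$ that the encoders do not know:
\begin{equation}\label{eq:hard}
x=\big(\sqrt{1-\sigma^2},\ \sigma v\big).
\end{equation}
To draw $v\in\RR^n$, choose a uniform set $S$ of size $k$ and a uniform vector $s\in\{\pm k^{-1/2}\}^S$. Then choose $v$ uniformly from the spherical cap $\{v\in\RR^S:\|v\|=1,\ \|v-s\|\le1/k\}$. Write the $i$th row of $\Phi$ as $(g_i,\phi_i)$, with $g_i\in\RR$.

\begin{defn}\label{def:test}
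Fix $\sigma$ and encoders $f_i:\RR\to\{0,1\}^{b_i}$ for $1\le i\le m$. There are $m'=m+k$ records $(\phi_i,w_i)$, with independent standard Gaussian $\phi_i$ and $g_i$. The labels are
\[
w_i=\big(g_i,\ f_i(\sqrt{1-\sigma^2}\,g_i+\sigma z_i)\big)\quad(i\le m),\qquad w_i=\operatorname{sign}(z_i)\quad(i>m).
\]
Under $\PP$, we have $z_i=\langle\phi_i,v\rangle$. Under $\QQ$, the $z_i$ are fresh standard Gaussians. A \textit{test of degree $D$} is a sum of functions in $L^2(\QQ)$, each of which depends on at most $D$ records.
\end{defn}

The first $m$ records are the data of a decoder. The last $k$ serve only to check its answer. Tests of degree $D$ include all polynomials of degree $D$ in the received bits and the entries of $\Phi$. This notion of degree follows \cite{bbhls}. The failure of all tests of degree much larger than $\log n$ is a customary sign of computational hardness \cite{kwb}, although it does not account for algebraic methods such as lattice reduction.

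\begin{thm}\label{thm:conv}
Fix $\eps,c\in(0,1/2)$. Let $n\to\infty$ with $k\le n^{1/2-c}$, $R\to\infty$, $\log T=o(R)$ and $1\le D=o(k/R)$. Put $L'=\ln(n/k^2)$. Let $c_*=2$ if $k=n^{o(1)}$, and $c_*=1$ otherwise. Suppose that codes of block length $T$ and rate $B$, with
\[
TB\le(c_*-\eps)RkL',
\]
succeed at resolution $R$ with probability $1-o(1)$, uniformly over balanced $\pi$. Then there are $\sigma$ and $f_1,\dots,f_m$ such that:
\begin{itemize}
\item[(a)] one call to the decoder, with polynomial additional work, distinguishes $\PP$ from $\QQ$ with error probability $o(1)$;
\item[(b)] every test $F$ of degree $D$ with finite variance under $\PP$ satisfies
\[
|\E_\PP F-\E_\QQ F|\le o(1)\big(\sqrt{\Var_\PP F}+\sqrt{\Var_\QQ F}\big).
\]
\end{itemize}
\end{thm}

Three comments help to read the theorem.
\begin{itemize}
\item For $T=1$ and $k=n^{o(1)}$, the threshold is $(2+o(1))RkL$. The first line of Table \ref{tab} attains it when $R\gg\log\log n$. The second line shows that the obstacle is not a lack of information.
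\item At rate $O(H)$, the theorem applies to all block lengths up to a constant times $\min(R,\log n)$. For $\log\log n\le R\le\log n$, it rules out block length $o(R)$ in this model, while Theorem \ref{thm:main} needs $O(R^2)$.
\item Reference \cite{fp} found the sharp low-degree threshold for detection in unquantized sparse regression. We follow its plan of conditioning and then splitting by overlap. The Hermite expansion of a general label is as in \cite{dplb}. The new point is the following lemma, which handles arbitrary encoders by showing that $b$ bits can be useful at only about $b$ scales.
\end{itemize}

\begin{lem}\label{lem:scale}
Let $f:\RR\to\{0,1\}^b$ be measurable, and let $g,z$ be independent standard Gaussians. Put $Y=f(\sqrt{1-\sigma^2}\,g+\sigma z)$ and $\lambda(\sigma)=\E\big(\E[z|g,Y]\big)^2$. Then $\int_0^\infty\lambda(2^{-u})\,du\le b$.
\end{lem}

\begin{proof}
Write $\sqrt{1-\sigma^2}=e^{-t}$. For each value $y$ of positive probability, $p_y(g)=\Pr(Y=y|g)$ is the Ornstein-Uhlenbeck semigroup at time $t$ applied to $\one\{f=y\}$. Gaussian integration by parts gives $p_y'(g)=\sigma^{-1}\sqrt{1-\sigma^2}\,\E[z\one\{Y=y\}|g]$. Let $h=-\sum_y\E\,p_y\ln p_y$ be the conditional entropy of $Y$ given $g$. De Bruijn's identity \cite{bgl} states that $dh/dt=\sum_y\E[(p_y')^2/p_y]$. This equals $\sigma^{-2}(1-\sigma^2)\lambda(\sigma)$. Since $dt/d\ln\sigma=\sigma^2/(1-\sigma^2)$, we get $dh/d\ln\sigma=\lambda(\sigma)$. Now integrate, and use $0\le h\le b\ln2$.
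\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
\textit{Choice of the scale.} Let $\pi$ give the zero vector with probability $1-1/T$. Otherwise, let it give (\ref{eq:hard}) with a random sign on the first entry. This law is balanced for every $\sigma$. With probability at least $1/(2e)$, exactly one snapshot is nonzero and its first entry is positive. Conditioned on this event, the code still succeeds with probability $1-o(1)$, and it then recovers that snapshot within $2^{-R'}$, where $R'=R-\frac12\log T$.

Regard the position of that snapshot as part of the shared randomness. Given this randomness, the encoders are scalar functions $f_i$ with $\sum_ib_i=TB$. Their law does not depend on $\sigma$. Define
\[
J=\sum_{i=1}^{m'}\E\big(\E[z_i|w_i]\big)^2 .
\]
Take $\sigma=2^{-u}$. By Lemma \ref{lem:scale}, the average of $J$ over $u\in[1,R'-1]$ and over the shared randomness is at most $TB/(R'-2)+k\le(c_*-3\eps/4)kL'$. By Markov's inequality, there is a $u$ for which
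\begin{equation}\label{eq:J}
J\le(c_*-\eps/2)kL'
\end{equation}
has probability at least $\eps/8$. Fix this $u$. Then fix a value of the shared randomness for which (\ref{eq:J}) holds and the error probability is $o(1)$. Note that $m'\le TB+k\le3Rk\ln n$.

\smallskip
\textit{Proof of (a).} Run the decoder on the first $m$ records, drawing the unused rows of $\Phi$ afresh. Let $\hat v$ be the last $n$ entries of its estimate, divided by $\sigma$. Under $\PP$, we have $\|\hat v-v\|\le1/2$ with probability $1-o(1)$. Each of the last $k$ labels then equals $\operatorname{sign}\langle\phi_i,\hat v\rangle$ independently with probability at least $5/6$. Under $\QQ$, this probability is at most $1/2$. Declare $\PP$ if at least $3k/4$ labels agree.

\smallskip
\textit{Likelihood ratios.} Norms and inner products of functions below are in $L^2(\QQ)$. Let $\cL_v=\prod_i\cL_{v,i}$ be the density of $\PP$ given $v$ with respect to $\QQ$. It is square integrable because the messages take finitely many values. With the orthonormal Hermite polynomials $h_d$ and $c_{i,d}(w_i)=\E[h_d(z_i)|w_i]$,
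\begin{equation}\label{eq:herm}
\cL_{v,i}=\sum_{d\ge0}h_d(\langle\phi_i,v\rangle)\,c_{i,d}(w_i),\qquad\|c_{i,d}\|\le1,\qquad\sum_i\|c_{i,1}\|^2=J .
\end{equation}
For a set $I$ of coordinates, let $\E_I$ be conditional expectation under $\QQ$, given all labels and the entries of all $\phi_i$ in $I$. Put $q_0=\sqrt{Dk/R}$, so that $D=o(q_0)$ and $q_0=o(k/R)$.

We claim that there are events $A_v$, determined by the labels and the entries in $S$, such that $\PP(A_v|v)=1-o(1)$ uniformly in $v$, and
\begin{equation}\label{eq:small}
\|\E_I(\cL_v\one_{A_v})\|^2\le e^{(1-\eps/8)L'|I|}\qquad\text{for all }I\subseteq S\text{ with }|I|\le q_0 .
\end{equation}
For $I=\emptyset$ this holds for any event, since $\E_\emptyset\cL_v=1$. For other $I$, let $r=\|v_I\|^2\le(1+o(1))|I|/k$. Then $r=o(1)$ and $m'r^2=o(L'|I|)$. By (\ref{eq:herm}), $\E_I\cL_v=\prod_i(1+Y_i)$, where
\[
Y_i=\sum_{d\ge1}r^{d/2}\,h_d\big(\langle\phi_i,v_I\rangle/\sqrt r\big)\,c_{i,d}(w_i).
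\]
Under $\QQ$, the $Y_i$ are independent and centered, and $\sum_i\E Y_i^2\le Jr+2m'r^2$. If $c_*=1$, then (\ref{eq:J}) already gives (\ref{eq:small}), with $A_v$ the whole space.

If $c_*=2$, let $A_v$ be the event that $\E_I\cL_v\le e^{(1-\eps/8)L'|I|}$ for all the sets $I$ in (\ref{eq:small}). Then $\E_I(\cL_v\one_{A_v})$ is bounded by this threshold and has mean at most one, which gives (\ref{eq:small}). It remains to bound $\PP(A_v^c|v)$. Hypercontractivity \cite{od} gives $\|h_d\|_4\le3^{d/2}$, and Jensen's inequality gives the same bound for $c_{i,d}$. Since $\phi_i$ and $w_i$ are independent under $\QQ$, we get $\|Y_i\|_4\le\sum_{d\ge1}(3\sqrt r)^d=O(\sqrt r)$. Let $\alpha=\eps/32$. By Taylor's theorem near zero, and by taking $C_\alpha$ large away from zero,
\[
(1+y)^{1+\alpha}\le1+(1+\alpha)y+\tfrac12\alpha(1+2\alpha)y^2+C_\alpha y^4\qquad(y\ge-1).
\]
Hence, by (\ref{eq:J}),
\[
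\E_\QQ(\E_I\cL_v)^{1+\alpha}\le\exp\big(\tfrac12\alpha(1+2\alpha)Jr+O_\eps(m'r^2)\big)\le\exp\big(\alpha(1-3\eps/16+o(1))L'|I|\big).
\]
The left side is the mean of $(\E_I\cL_v)^\alpha$ under $\PP$ given $v$. By Markov's inequality, a given $I$ exceeds its threshold with probability at most $e^{-\alpha(\eps/16-o(1))L'|I|}$. There are at most $k^q=e^{o(L')q}$ sets of size $q$. A union bound proves the claim.

\smallskip
\textit{Proof of (b).} Let $p_s$ be the average of $\cL_v\one_{A_v}$ over the cap around $s$, and let $p$ be the average of $p_s$ over $s$. Let $\Pi$ be the orthogonal projection onto tests of degree $D$. Then
\[
\|\Pi p\|^2=\E\langle\Pi p_s,\Pi p_{s'}\rangle ,
\]
where $s,s'$ are independent, with supports $S,S'$. The overlap $I=S\cap S'$ satisfies $\Pr(|I|\ge q)\le\binom kq(k/n)^q\le e^{-qL'}$.

By the Efron-Stein decomposition \cite{od}, $\Pi$ is a linear combination of conditional expectations given sets of records. So it commutes with $\E_I$, and $\Pi p_s$ depends only on the labels and the entries in $S$. Under $\QQ$, the functions $\Pi p_s$ and $\Pi p_{s'}$ are therefore independent given the labels and the entries in $I$. For $|I|\le q_0$, (\ref{eq:small}) now gives
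\begin{equation}\label{eq:low}
\langle\Pi p_s,\Pi p_{s'}\rangle=\langle\Pi\E_Ip_s,\Pi\E_Ip_{s'}\rangle\le e^{(1-\eps/8)L'|I|}.
\end{equation}

For larger overlaps we bound $\|\Pi p_s\|$. Let $v,v'$ be independent points of the cap around $s$, and let $\rho=\langle v,v'\rangle>0$. By (\ref{eq:herm}), $\langle\cL_{v,i},\cL_{v',i}\rangle\le1/(1-\rho)$. The conditional expectation of $p_s$ given a set $\cA$ of records lies between $0$ and the cap average of $\prod_{i\in\cA}\cL_{v,i}$. Its norm bounds that of the Efron-Stein component indexed by $\cA$. Summing over $|\cA|\le D$,
\[
\|\Pi p_s\|^2\le(m'+1)^D\,\E(1-\rho)^{-D}.
\]
On the unit sphere of $\RR^k$, a cap of chordal radius $a$ has area proportional to $\int_0^at^{k-2}(1-t^2/4)^{(k-3)/2}dt$. Hence $\Pr(\|v-v'\|\le t/k)\le2t^{k-1}$ for $t\le1$. Since $1-\rho=\|v-v'\|^2/2$ and $D=o(k)$, we get $\E(1-\rho)^{-D}\le2(2k^2)^D$. So $\|\Pi p_s\|^2\le n^{O(D)}$. Together with (\ref{eq:low}) and $L'\ge2c\ln n$,
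\[
\|\Pi p\|^2\le1+\sum_{q\ge1}e^{-\eps L'q/8}+e^{-q_0L'}n^{O(D)}=1+o(1).
\]

The measure $p\,d\QQ$ is at most $\PP$ and has mass $\mu=1-o(1)$. Thus $\|\Pi p-\mu\|^2=\|\Pi p\|^2-\mu^2=o(1)$. For a test $F$ of degree $D$, Cauchy-Schwarz gives
\[
|\E_\QQ[pF]-\mu\E_\QQ F|\le o(1)\sqrt{\Var_\QQ F},\qquad
|\E_\QQ[pF]-\mu\E_\PP F|\le\sqrt{(1-\mu)\Var_\PP F}.
\]
For the second bound, integrate $F-\E_\PP F$ against the measure $\PP-p\,d\QQ$, which has mass $1-\mu$. The two bounds imply (b).
\end{proof}

\section{Conclusions}

In this paper, we examined the trade-off between rate and decoding complexity proposed in \cite{fme}. For balanced sparse sources under a random Gaussian or Bernoulli transform, it disappears at a moderate block length. Staggered Sparse Compression uses separate encoders that know neither the transform nor the signal law, runs in polynomial time, and comes within a factor $1+\eps$ of the rate $k\log(n/k)+kR$ that a central encoder needs at high resolution.

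For a single snapshot, the trade-off persists in the low-degree model, and its threshold for $k=n^{o(1)}$ is exactly the rate of scalar quantization with $\ell_1$ decoding. We have not proved hardness against all polynomial-time decoders, nor for encoders that depend on the transform. The optimal block length, and the efficient rate region of networks with very unequal cuts, also remain open.

\end{document}
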